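# Honest inference under control-based imputation with an unrestricted dropout mechanism: optimal rates and sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jump-to-reference (J2R) is a standard way to define the treatment effect in a longitudinal trial with dropout. Its multiply robust estimator needs rate conditions on four families of nuisance functions. We determine what is possible in a randomized trial when smoothness is assumed for only one of them. Suppose that the control outcome means have Hölder smoothness $\gamma$ times the dimension of the history, with $0<\gamma<1/2$. Up to logarithmic factors, the optimal expected length of a uniformly valid confidence interval is
$$n^{-1/2}+n^{-3\gamma/2}+(\Delta^2/n)^{\gamma},$$
where $\Delta$ measures differential dropout between the groups. One interval attains this length for all $\Delta$ and any fixed number of visits, without a model for dropout. Uniform validity is compatible with semiparametric efficiency near the hypothesis of no effect if and only if $\gamma>1/3$. If the histories have bounded densities, the threshold is $1/4$. The missing-at-random estimand, in contrast, needs $\gamma\ge1/2$ even when the treatment has no effect.

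**keywords:** Adaptive confidence interval, closeness testing, longitudinal clinical trial, minimax rate, semiparametric theory.

## 1 Introduction

Few longitudinal trials follow every participant to the final visit. Control-based imputation (Carpenter et al., 2013) defines the treatment effect by letting those who leave the treatment group follow the outcome profile of the control group. Such analyses are used to decide whether a drug works. Their confidence intervals should therefore keep their level under dropout mechanisms that the analyst cannot model. They should also be short when the effect is small, because that is where power is decided.

Much of the literature asks which variance to report under a parametric imputation model (Cro et al., 2019; Bartlett, 2023), or targets the effect implied by a working model (Nordland et al., 2026). Liu, Yang, Zhang and Liu (2021), henceforth LYZL, gave a nonparametric formulation of the J2R effect, whose definition and name we adopt. They derived its efficient influence function (EIF) and a multiply robust estimator. That estimator is efficient when the propensity scores, response probabilities, outcome means and pattern means are all estimated faster than $n^{-1/4}$, or under related product conditions. Randomization supplies only the baseline propensity score. The later propensity scores, the response probabilities and the pattern means all depend on why participants leave.

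General theory suggests that removing these conditions is expensive. An outcome mean with smoothness $\gamma d$ in dimension $d$ has minimax estimation rate $n^{-\gamma/(2\gamma+1)}$. With no regularity of the selection probability, root-$n$ estimation of a missing-at-random (MAR) mean requires $\gamma\ge1/2$, which is again the rate $n^{-1/4}$ (Robins et al., 2009). Intervals with coverage conditional on the design need the same smoothness, even when the true regression is zero (Armstrong and Kolesár, 2021). Newey and Robins (2018) and Hirshberg and Wager (2021) give positive results above this threshold. The tests of Liu, Mukherjee and Robins (2020) can reveal that a bias is large, but cannot certify that it is small.

We show that J2R behaves differently. It uses the same imputation function in both groups, so imputation errors cancel to the extent that the groups have the same dropout distribution. Randomization makes these distributions equal when the treatment has no effect, and their closeness can be checked from the data. Call an interval *honest* if its asymptotic coverage holds uniformly over the model. For $0<\gamma<1/2$ we prove the following, with rates stated up to logarithms.

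- **(a)** The optimal length of an honest interval is $n^{-1/2}+n^{-3\gamma/2}+(\Delta^2/n)^\gamma$. It is attained without knowing $\Delta$.
- **(b)** Honest inference can be efficient near no effect exactly when $\gamma>1/3$. In this regime the four $n^{-1/4}$ conditions are replaced by one smoothness condition, which corresponds to the rate $n^{-1/5}$.
- **(c)** With bounded densities, the optimal length is $n^{-1/2}+n^{-2\gamma}+\Delta n^{-\gamma}$ and the threshold is $1/4$.
- **(d)** The minimax estimation error is $n^{-1/2}+\Delta n^{-\gamma}$ in both models. It can be much smaller than any error that can be certified.

The closest ideas come from distribution testing. Hiding light cells among heavy ones is the device behind the lower bound for closeness testing (Batu et al., 2000; Valiant, 2011). The exponent $3\gamma/2$, with $\gamma=1/d$, appears in two-sample testing for the earth mover's distance (Do Ba et al., 2011). The term in $\Delta$ is akin to the price of tolerance studied by Canonne et al. (2022). Our bias statistic is related to the regularized kernel test of Harchaoui et al. (2007) and to the flattening step of Diakonikolas and Kane (2016). Bounding an estimator's error by a split-sample U-statistic follows Robins and van der Vaart (2006).

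Our moment matching follows Lepski et al. (1999) and Wu and Yang (2016), and one construction adapts that of Zeng et al. (2024). Aronow and Lopatto (2026) study rough designs in variance estimation, and Ma et al. (2026) study adaptive intervals in a different missing-data model. To our knowledge, the optimal lengths and thresholds for the J2R effect are new even for one follow-up visit.

Section 2 introduces the problem in cross-sectional studies and states the lower bounds. Section 3 constructs matching procedures for longitudinal data. Section 4 concludes. All proofs are in the Web Appendices.

## 2 Cross-sectional studies

We begin with one follow-up visit. We observe $n$ independent copies of $(X,A,R_1,R_1Y_1)\sim\mathbb P$. Here $X\in[0,1]^d$ holds the baseline covariates, $A$ is the binary treatment, $R_1$ is the response indicator and $Y_1\in[0,1]$ is the outcome. Write
$$\pi(a,X)=\mathrm P(R_1=1\mid X,A=a),\qquad \mu_0(X)=\mathrm E(Y_1\mid X,R_1=1,A=0).$$

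Let $\mathcal H(\beta,M)$ be the Hölder ball on a unit cube. Its members have derivatives up to order $\lceil\beta\rceil-1$ bounded by $M$, and those of the top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

**Assumption 1 (Randomization).** $A$ is independent of $X$, and $e=\mathrm P(A=1)\in(0,1)$ is known.

**Assumption 2 (Positivity).** $\mathrm P(A=0,R_1=1\mid X)\ge\varepsilon$.

**Assumption 3 (Smooth control outcome mean).** $\mu_0\in\mathcal H(\gamma d,M)$.

Let $\mathcal M$ be the set of laws satisfying these assumptions. Let $\mathcal M^b$ be the subset in which $X$ has a Lebesgue density bounded by $\Lambda$. We fix $0<\varepsilon\le(1-e)/5$, $M\ge1$, $\Lambda\ge16$ and $\alpha\in(0,1/2)$. Unless stated otherwise, $0<\gamma<1/2$. Put $\ell=\log n$. Constants $c,C>0$ may depend on these fixed quantities, on $d$ and on the number of visits, but not on $n$ or $\mathbb P$.

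### 2.1 Differential dropout and honest intervals

Under the causal assumptions of LYZL, their Theorem 1(b) and Assumption 1 identify the J2R effect as
$$\tau=\mathrm E(wZ),\qquad w=\frac Ae-\frac{1-A}{1-e},\qquad Z=R_1\{Y_1-\mu_0(X)\}.$$
We study this functional of the observed data. Replacing $\mu_0$ by a function $m$ changes it by
$$\mathrm E\big[\{\pi(0,X)-\pi(1,X)\}\{m(X)-\mu_0(X)\}\big].$$
We therefore define the *differential dropout* $\Delta$ by $\Delta^2=\mathrm E\{\pi(0,X)-\pi(1,X)\}^2$. Let $\mathcal M(\rho)$ and $\mathcal M^b(\rho)$ be the subsets with $\Delta\le\rho$.

A *no-effect law* is one under which $A$ is independent of all other observed variables. At such a law $\Delta=\tau=0$, and the EIF of LYZL equals $wZ$. Put $\sigma^2=\mathrm{Var}(wZ)$, and let $z$ be the $1-\alpha/2$ normal quantile.

A sequence of intervals $I_n$ is *honest* over a model if $\liminf_n\inf_{\mathbb P}\mathrm P(\tau\in I_n)\ge1-\alpha$. It is *efficient at the null* if
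$$\limsup_n\ \sup_{\mathbb P}\big(n^{1/2}\mathrm E|I_n|-2z\sigma\big)\le0,$$
where the supremum is over the no-effect laws in the model. Honesty is required for all values of $\Delta$. This matters because a drug with $\tau=0$ may still change who drops out, for instance through its side effects.

### 2.2 Lower bounds under J2R

Define
$$r_n(\rho)=n^{-3\gamma/2}+(\rho^2/n)^\gamma,\qquad r_n^b(\rho)=n^{-2\gamma}+\rho n^{-\gamma}.$$

**Theorem 1.** *For any sequence $\rho=\rho_n\in[0,1]$, the following hold for all large $n$.*

*(a) If $I_n$ is honest over $\mathcal M$, then $\sup_{\mathcal M(\rho)}\mathrm E|I_n|\ge c\{n^{-1/2}+\ell^{-2}r_n(\rho)\}$.*

*(b) If $I_n$ is honest over $\mathcal M^b$, then $\sup_{\mathcal M^b(\rho)}\mathrm E|I_n|\ge c\{n^{-1/2}+\ell^{-2}r_n^b(\rho)\}$.*

*(c) Every estimator $\tilde\tau$ satisfies $\sup_{\mathcal M^b(\rho)}\mathrm P\{|\tilde\tau-\tau|\ge c(n^{-1/2}+\ell^{-2}\rho n^{-\gamma})\}\ge1/3$.*

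The intuition for (a) is as follows. Divide the covariate space into $k\gg n$ cells. The outcome mean can oscillate by $k^{-\gamma}$ between cells, and $\tau$ moves by that amount if the dropout difference oscillates with it. Only pairs of participants in a common cell reveal this, and there are about $n^2/k$ such pairs.

Now put half of the covariate mass on about $n$ heavy cells. These contribute order $n$ pairs, whose fluctuation of order $n^{1/2}$ hides the signal once $k\gg n^{3/2}$. If the heavy cells have differential dropout $\rho$, they can also imitate a signal of size $n\rho^2$. Then $k\approx n/\rho^2$ is enough.

**Theorem 2.** *Let $\gamma^*=1/3$ for $\mathcal M$ and $\gamma^*=1/4$ for $\mathcal M^b$.*

*(a) If $\gamma\le\gamma^*$, no honest interval is efficient at the null.*

*(b) If $\gamma<\gamma^*$, then for each $\delta>0$ there is a sequence $\tau_n$, with $n^{1/2}\tau_n\to\infty$ polynomially, that has the following property. Every test of $\tau\le0$ with asymptotic size at most $\alpha$ over the model has power at most $\alpha+\delta+o(1)$ at some law in the model with $\tau=\tau_n$ and $\pi(0,X)=\pi(1,X)=1/2$.*

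Below the threshold, an honest test can thus miss an effect of arbitrarily many standard errors, although dropout is in fact completely at random.

### 2.3 Comparison with MAR

Let $\mu^1(X)=\mathrm E(Y_1\mid X,R_1=1,A=1)$ and $\tau^{\rm MAR}=\mathrm E\{\mu^1(X)-\mu_0(X)\}$. Consider the laws in $\mathcal M^b$ with $\pi(1,X)\ge1/3$ and $\mu^1\in\mathcal H(\gamma d,M)$.

**Theorem 3.** *Let $1/4<\gamma<1/2$, and let $I_n$ be honest for $\tau^{\rm MAR}$ over these laws. For all large $n$, some no-effect law among them has $\mathrm E|I_n|\ge c\,\ell^{-2}n^{-\gamma}$.*

At the same laws, the J2R interval of the next section has the efficient root-$n$ length. The gain therefore depends on the estimand as well as on randomization.

## 3 Longitudinal data with monotone missingness

Now let there be $t$ visits, with outcomes $Y_s\in[0,1]$ and response indicators $1=R_0\ge R_1\ge\dots\ge R_t$. The history $H_s=(X,Y_1,\dots,Y_s)$ has dimension $d_s=d+s$. We observe $(A,T,H_T)$, where $T=\max\{s:R_s=1\}$. The control outcome means are $\mu_t(H_t)=Y_t$ and
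$$\mu_s(H_s)=\mathrm E\{\mu_{s+1}(H_{s+1})\mid H_s,R_{s+1}=1,A=0\},\qquad 0\le s<t.$$

**Assumption 4 (Positivity).** $\mathrm P(A=0,R_{s+1}=1\mid H_s,R_s=1)\ge\varepsilon$ for $s<t$.

**Assumption 5 (Smooth control outcome means).** $\mu_s\in\mathcal H(\gamma d_s,M)$ for $s<t$.

The model $\mathcal M$ is now given by Assumptions 1, 4 and 5. In $\mathcal M^b$, each measure $\mathrm P(R_s=1,H_s\in\cdot)$ with $s<t$ also has a density bounded by $\Lambda$. No smoothness is assumed for the dropout mechanism or for the outcomes under treatment.

### 3.1 The identification formula and its bias

Theorem 5(b) of LYZL and Assumption 1 give
$$\tau=\mathrm E(wZ),\qquad Z=\mu_T(H_T)-\mu_0(X).$$
For $s<t$, the difference between the two dropout distributions is the signed measure
$$\nu_s(f)=\mathrm E\{w\,1(T=s)f(H_s)\}=\mathrm E\{R_s\kappa_s(H_s)f(H_s)\},$$
where $\kappa_s(H_s)=\mathrm E\{w(1-R_{s+1})\mid H_s,R_s=1\}$. Set $\Delta^2=\sum_{s<t}\mathrm E(R_s\kappa_s^2)$, which agrees with Section 2 when $t=1$.

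For any functions $m_s$ with $m_t(H_t)=Y_t$, randomization gives $\mathrm E\{w\,m_0(X)\}=0$. Hence
$$\mathrm E\big[w\{m_T(H_T)-m_0(X)\}\big]-\tau=\sum_{s<t}\nu_s(m_s-\mu_s).\tag{1}$$

The remaining definitions of Section 2.1 carry over, and **Theorems 1 and 2 hold for every $t$**. The EIF at a no-effect law is again $wZ$; see Web Appendix B.4. A law whose density relative to a no-effect law is uniformly $1+O(n^{-1/2})$ has $\Delta=O(n^{-1/2})$.

### 3.2 Estimation by sequential ridge regression

We use the sequential regressions of Bang and Robins (2005), with very little smoothing.

For $s<t$ and $l\ge0$, divide $[0,1]^{d_s}$ into $k_{s,l}=2^{ld_s}$ dyadic cubes $\mathcal C$ with lower corners $H_{\mathcal C}$. Let $\psi_{s,l}(H)$ list the functions
$$1(H\in\mathcal C)\{2^l(H-H_{\mathcal C})\}^a$$
over all cubes and all multi-indices with $|a|<\gamma d_s$, divided by the square root of the number of multi-indices. Let $L_s$ be the first level with $k_{s,l}\ge n^2$. Stack the levels as
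$$\phi_s=(L_s+1)^{-1/2}(\psi_{s,0},\dots,\psi_{s,L_s}).$$
Then $\|\psi_{s,l}\|\le1$ and $\|\phi_s\|\le1$, and $\phi_s$ has dimension $O(n^2)$. We suppress the argument $H_s$.

Take $n$ even and split the sample into halves. Let $\mathrm P'$ be the average over the training half. Put $J_s=(1-A)R_{s+1}$ and $\lambda=\ell^2/n$. Starting from $\hat\mu_t=Y_t$, define
$$G_s=\mathrm P'(J_s\phi_s\phi_s^{\mathsf T})+\lambda I,\qquad \hat\theta_s=G_s^{-1}\mathrm P'(J_s\phi_s\hat\mu_{s+1}),\qquad \hat\mu_s=\phi_s^{\mathsf T}\hat\theta_s.$$
On the evaluation half, compute $\hat Z=\hat\mu_T(H_T)-\hat\mu_0(X)$. Then exchange the halves. Let $\hat\tau$ and $\hat\sigma^2$ be the empirical mean and variance of the $n$ values $w\hat Z$, and write $\mathrm P_n$ for the full-sample average.

**Theorem 4.** *Uniformly over $\mathcal M$,*
$$\hat\tau-\tau=\mathrm P_n(wZ-\tau)+O_{\mathbb P}\big(n^{-1/2}\ell^{-1}+\ell^{3/2}\Delta n^{-\gamma}\big).$$

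By Theorem 1(c), $\hat\tau$ is minimax up to logarithms over every $\mathcal M(\rho)$ and $\mathcal M^b(\rho)$ at once. Its Wald interval is not honest, by Theorem 1 with $\rho=1$. We need a bound on its bias that is valid at every law and small when $\Delta$ is small.

### 3.3 A bias bound and the resulting intervals

For vectors $W_1,\dots,W_m$ computed on the evaluation half, with $m=n/2$, define
$$\mathrm{UB}(W;\zeta)=\zeta+2\max\Big\{0,\ \frac1{m(m-1)}\sum_{i\ne j}W_i^{\mathsf T}W_j\Big\}.$$
This serves as an upper confidence bound for $\|\mathrm EW\|^2$. Let $W$ stack the vectors $w1(T=s)G_s^{-1/2}\phi_s$ over $s<t$. Put
$$\bar D^2=\min\{1,\mathrm{UB}(W;n^{-1/2})\},\qquad B=\ell^2(\bar D^2/n)^\gamma.$$
Let $\bar B$ be the average of $B$ over the two choices of training half. Our interval is
$$\hat I_n=\Big[\hat\tau\pm\big\{n^{-1/2}(z\hat\sigma+\ell^{-1/2})+\bar B\big\}\Big]\cap[-1,1].$$

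For $\mathcal M^b$, let $W^b$ stack the vectors $w1(T=s)k_{s,l}^{1/2-\gamma}\psi_{s,l}$ over $s<t$ and the levels $l\le L_s$ with $k_{s,l}>n$. Define $\hat I_n^b$ by replacing $B$ with
$$B^b=\ell^2n^{-\gamma}\bar D+\ell\bar F,\qquad \bar F^2=\mathrm{UB}\big\{W^b;\ \ell^2(n^{-2\gamma-1/2}+n^{-4\gamma})\big\}.$$
Both intervals are computable in polynomial time. They use $e$ and $\gamma$, but not $\Delta$, $M$, $\varepsilon$ or $\Lambda$.

### 3.4 Optimal length and the smoothness thresholds

**Theorem 5.** *The interval $\hat I_n$ is honest over $\mathcal M$. For all large $n$ and every $\mathbb P\in\mathcal M$,*
$$\mathrm E|\hat I_n|\le 2z\sigma n^{-1/2}+C(n\ell)^{-1/2}+C\ell^2r_n(\Delta).$$
*The same statements hold for $\hat I_n^b$ over $\mathcal M^b$, with $r_n^b$ in place of $r_n$.*

Theorems 1 and 5 determine the optimal length up to logarithms for every amount of differential dropout. The thresholds that follow are exact.

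**Corollary 1.** *Let $t\ge1$ and $\gamma>0$. An interval that is honest over $\mathcal M$ and efficient at the null exists if and only if $\gamma>1/3$. Over $\mathcal M^b$, one exists if and only if $\gamma>1/4$.*

**Corollary 2.** *Let $1/3<\gamma<1/2$ and $a^*=1/(4\gamma)-1/2$.*

*(a) If $a>a^*$, then uniformly over $\mathcal M(n^{-a})$ the center and half-width of $\hat I_n$, before truncation, are within $o_{\mathbb P}(n^{-1/2})$ of those of the oracle interval $\mathrm P_n(wZ)\pm z\sigma n^{-1/2}$.*

*(b) If $0\le a<a^*$, no honest interval has expected length $O(n^{-1/2})$ over $\mathcal M(n^{-a})$.*

*Both statements hold for $\mathcal M^b$ and $\hat I^b_n$ when $1/4<\gamma<1/2$, with $a^*=1/2-\gamma$.*

In both cases $a^*<1/4$. Honesty therefore costs no first-order power on a neighborhood much larger than the usual $n^{-1/2}$ local alternatives.

## 4 Conclusion

Under J2R, a randomized trial can verify from its own data that errors in the imputation function nearly cancel. This permits honest and locally efficient inference with no dropout model, at smoothness levels where the MAR estimand allows no root-$n$ interval. The limits of that verification give the threshold $1/3$ and the optimal length.

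Several limitations remain. The length bounds differ by logarithmic factors. The efficiency statement is local to no effect, although coverage is global. We assume a known constant randomization probability and a known lower bound on the smoothness. The logarithmic inflation in $B$ avoids unknown constants but will be conservative at ordinary sample sizes, and we have not studied finite-sample calibration. Finally, the J2R assumption itself remains untestable.

## Web Appendix A. Proof of the lower bounds

We treat general $t$. Symbols introduced in an appendix are local to it.

### A.1 A family of trials

Fix $v\in(0,1/4]$. For $k$ a $d$th power, divide $[0,1]^d$ into $k$ equal cubes, called cells. The *core* of a cell is the concentric cube with half its volume. Cell $j$ has parameters
$$(x_j,\pi_{0j},\pi_{1j},y_j)\in[0,3]\times[1/3,3/4]^2\times[-1,1].$$
Let $S=\sum_jx_j$ and $h=c_0k^{-\gamma}$. Let $\vartheta$ be a scalar, equal to zero unless specified. In every construction $h,|\vartheta|\le v/3$ for large $n$.

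A participant is generated as follows.

1. Choose cell $j$ with probability $x_j/S$, and draw $X$ uniformly from its core. Draw $A$ independently.
2. The participant completes the trial with probability $\pi_{Aj}$, and otherwise has $T=0$.
3. A completer receives a variable $\tilde Y$ with density $1-m$ on $[0,1/2]$ and $1+m$ on $(1/2,1]$. Here $m=hy_j/v$ if $A=0$, and $m=\vartheta/v$ if $A=1$.
4. Set $Y_t=1/2+v(4\tilde Y-2)$. If $t\ge2$, set $Y_1=\tilde Y$ and draw $Y_2,\dots,Y_{t-1}$ independently and uniformly.

For $1\le s<t$, the function $\mu_s=1/2+v(4Y_1-2)$ satisfies Assumption 5. On core $j$ we have $\mu_0=1/2+hy_j$. Extend $\mu_0$ using rescaled copies of a smooth bump that equals one on the core and is supported inside the cell. The extension lies in $\mathcal H(\gamma d,M)$ for a small constant $c_0$ that does not depend on $v$.

The probability in Assumption 4 is at least $(1-e)/3$ for $s=0$. It is at least $2(1-e)/9$ for $s\ge1$, because the density of $\tilde Y$ lies in $[2/3,4/3]$. Hence the law is in $\mathcal M$. Its history densities are at most $8k\max_jx_j/(3S)$, and
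$$\tau=S^{-1}\sum_jx_j\pi_{1j}(\vartheta-hy_j),\qquad \Delta\le\max_j|\pi_{1j}-\pi_{0j}|.\tag{S1}$$

We draw the cell parameters independently from a prior $\Pi_0$ or $\Pi_1$, always with $k\,\mathrm Ex\ge3n$. Let $f$ be a function of the cell parameters with $|f|\le Cx$. Then $\mathrm{Var}(\sum_jf_j)\le Ck\,\mathrm Ex$, so
$$S/(k\,\mathrm Ex)=1+O_{\mathbb P}(n^{-1/2}),\qquad S^{-1}\sum_jf_j=\mathrm Ef/\mathrm Ex+O_{\mathbb P}(n^{-1/2}).\tag{S2}$$

Participants have six types: two treatment groups crossed with dropout, $\tilde Y\le1/2$ or $\tilde Y>1/2$. If the sample size is Poisson with mean $S$, the type counts in all cells are independent Poisson variables given the parameters. The six means in cell $j$ sum to $x_j$. Let $Q_i$ be the law of one cell's counts under $\Pi_i$.

### A.2 Two lemmas

**Lemma S1.** *Suppose that $\limsup\mathrm{TV}(Q_0^{\otimes k},Q_1^{\otimes k})\le\delta$. Then the two mixture laws of $n$ observations are within $\delta+o(1)$ in total variation.*

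*Suppose also that, with prior probability tending to one, the law is in the model, $\tau\ge a_n+g_n$ under $\Pi_0$, and $\tau\le a_n$ under $\Pi_1$. Then an honest interval has length at least $g_n$ with probability at least $1-2\alpha-\delta-o(1)$ under mixture 0. Every estimator errs by at least $g_n/2$ with probability at least $(1-\delta)/2-o(1)$ under one of the mixtures.*

*Proof.* The Poisson sample can be generated from its counts by a randomization that does not involve the parameters. By (S2), its size is at least $n$ with probability tending to one. Keeping the first $n$ observations proves the first claim.

Under mixture 1, an honest interval meets $(-\infty,a_n]$ with probability at least $1-\alpha-o(1)$. Under mixture 0 it therefore does so with probability at least $1-\alpha-\delta-o(1)$. Under mixture 0 it also meets $[a_n+g_n,\infty)$ with probability at least $1-\alpha-o(1)$. This proves the second claim. For the third, use the estimator to test between the mixtures at the cutoff $a_n+g_n/2$. ∎

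Put $K=\lceil\ell\rceil$. We call a quantity *negligible* if it is $O(n^{-a})$ for every $a$.

**Lemma S2.** *If the vector of six Poisson means has the same moments of total degree at most $K$ under both priors, then $\mathrm{TV}(Q_0,Q_1)$ is negligible.*

*Proof.* The probability of a count vector $\mathbf c$ with total $N$ is $\exp(-x)\prod_rm_r^{c_r}/c_r!$, where $\sum_rm_r=x\le3$. Expand $\exp(-x)$ in its Taylor series. All terms of total degree at most $K$ cancel between the priors. By the multinomial theorem,
$$\mathrm{TV}(Q_0,Q_1)\le\sum_{N+i>K}\frac{3^{N+i}}{N!\,i!}=\sum_{j>K}\frac{6^j}{j!},$$
which is negligible. ∎

We use three classical facts about a polynomial $p$ of degree at most $N\ge1$ (DeVore and Lorentz, 1993, for the first two).

- Markov's inequality gives $\max_{[0,1]}|p'|\le2N^2\max_{[0,1]}|p|$.
- If $|p|\le1$ on $[-1,1]$ and $|y|\ge1$, the extremal property of Chebyshev polynomials gives $|p(y)|\le\min\{2^{N-1}|y|^N,(|y|+\sqrt{y^2-1})^N\}$.
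- By the Hahn–Banach and Riesz theorems, a linear functional on these polynomials over a compact interval is represented by a signed measure whose total variation norm equals the norm of the functional.

### A.3 Proof of Theorems 1 and 2

Fix $0<\delta<\min(1/4,1-2\alpha)$. Below, $\xi$ is an independent uniform sign. When a number $u$ is specified, $k$ is the least $d$th power with $k\ge4n/u$.

**Step 1: the term $n^{-1/2}$.** Take $u=1$ and give every cell the parameters $(1,1/2,1/2,0)$. Compare $\vartheta=cn^{-1/2}$ with $\vartheta=0$. Both laws are in $\mathcal M^b(0)$. Their chi-squared divergence per observation is at most $\vartheta^2/v^2$, and their effects differ by $\vartheta/2$. For small $c$, the testing argument of Lemma S1 gives the term $n^{-1/2}$ in every part of Theorem 1.

**Step 2: the term $n^{-3\gamma/2}$.** Let $u=c_1n^{-1/2}$. Under both priors, a cell is heavy with probability $u$, and then has parameters $(1,1/2,1/2,0)$. Otherwise it is light, with parameters
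$$(u,\tfrac12,\tfrac12,0)\ \text{ under }\Pi_0,\qquad (u,\tfrac12,\tfrac12+\tfrac\xi4,\xi)\ \text{ under }\Pi_1.$$
Take the same $\vartheta\in\{0,h/16\}$ under both priors. By (S1) and (S2), $\tau=\vartheta/2$ under $\Pi_0$, and $\tau=\vartheta/2-h/8+o_{\mathbb P}(h)$ under $\Pi_1$.

Let $p_x$ be the count law for the parameters $(x,1/2,1/2,0)$. For a count vector with total $N$, the likelihood ratio between the two kinds of light cell is
$$L=\mathrm E_\xi\prod_{i=1}^N(1+\xi a_i),\qquad |a_i|\le1/2.$$
Thus $L=1$ for $N\le1$, and $|L-1|\le2^N$ always. Moreover, $Q_0\ge up_1$ and $p_u/p_1=\exp(1-u)u^N$. It follows that
$$\chi^2(Q_1,Q_0)\le\sum_{\mathbf c}\frac{p_u^2(L-1)^2}{up_1}\le\frac Cu\sum_{N\ge2}\frac{(4u^2)^N}{N!}\le Cu^3.$$
The chi-squared divergence of the $k$-fold products is at most $\exp(Cku^3)-1\le\exp(Cc_1^2)-1$. For small $c_1$, Lemma S1 applies with $g_n=h/10\asymp n^{-3\gamma/2}$. When $\vartheta=0$, the prior $\Pi_0$ generates only no-effect laws.

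**Step 3: the term $n^{-2\gamma}$.** Repeat Step 2 with $u=c_1/n$ and no heavy cells. All the laws are now in $\mathcal M^b$. Since $Q_0$ and $Q_1$ agree on $N\le1$ and give $N$ the same Poisson law,
$$\mathrm{TV}(Q_0^{\otimes k},Q_1^{\otimes k})\le ku^2\le Cc_1.$$
Under $\Pi_1$ we have $\tau=\vartheta/2-h/4+o_{\mathbb P}(h)$. For small $c_1$, Lemma S1 applies with $g_n=h/10\asymp n^{-2\gamma}$.

**Step 4: the term $(\rho^2/n)^\gamma$.** By Step 2 we may assume $\rho\ge n^{-1/4}$. For $2\le N\le K$, the polynomial facts provide two signed measures.

The first, $\omega'_N$ on $[0,1]$, represents $p\mapsto p^{(N)}(0)/N!$ on polynomials of degree at most $K$. Thus
$$\int x^i\,d\omega'_N=1(i=N)\quad(0\le i\le K),\qquad \|\omega'_N\|\le(2K^2)^N/N!.$$
The second, $\omega''_N$ on $[-\rho,\rho]$, satisfies
$$\int p\,d\omega''_N=p(1)-p(0)\quad(\deg p\le N),\qquad \|\omega''_N\|\le(2/\rho)^N.$$

Let $u=\rho^2/(64K^4)$, and define $\omega=\sum_{N=2}^Ku^N\,\omega'_N\otimes\omega''_N$ on pairs $(x,b)$. Then
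$$\|\omega\|\le\sum_{N\ge2}\frac{(4K^2u/\rho)^N}{N!}\le(4K^2u/\rho)^2=u/4,$$
and
$$\int x^ip(b)\,d\omega=\begin{cases}0,&i\le1,\\ u^i\{p(1)-p(0)\},&2\le i\le K,\ \deg p\le i.\end{cases}\tag{S3}$$
In particular, its positive and negative parts $\omega_+$ and $\omega_-$ have equal mass, at most $u/8$.

With a common normalizing constant $c_2\ge8/9$, draw $(x,b)$ from
$$c_2(\delta_{(u,0)}+\omega_+)\ \text{ under }\Pi_0,\qquad c_2(\delta_{(u,1)}+\omega_-)\ \text{ under }\Pi_1.$$
Give the cell the parameters $(x,1/2,1/2+b\xi/4,\xi)$. Under $\Pi_0$ we have $|b|\le\rho$, so the law is in $\mathcal M(\rho)$.

Each Poisson mean is $x$ times an affine function of $(b\xi,\xi)$. After averaging over $\xi$, a monomial of degree $i$ in these means is $x^ip(b)$ with $\deg p\le i$, and $p$ is constant if $i\le1$. By (S3), all moments through degree $K$ match. Since $k$ is polynomial in $n$, Lemma S2 gives $\mathrm{TV}(Q_0^{\otimes k},Q_1^{\otimes k})\to0$.

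Again by (S3), $\mathrm Ex$ is the same under both priors and lies in $[c_2u,9c_2u/8]$. The mean $\mathrm E(xb)$ is larger by $c_2u$ under $\Pi_1$. By (S1) and (S2),
$$\tau=-h\,\mathrm E(xb)/(4\mathrm Ex)+o_{\mathbb P}(h).$$
The two centers differ by at least $2h/9$. Lemma S1 applies with
$$g_n=h/5\asymp\{\rho^2/(n\ell^4)\}^\gamma\ge\ell^{-2}(\rho^2/n)^\gamma.$$

**Step 5: the term $\rho n^{-\gamma}$.** This step adapts the one-dimensional reduction of Zeng et al. (2024). By Step 1 we may assume $\rho\ge n^{\gamma-1/2}$.

Let $\eta=K^{-2}$. Let $\omega$ be a signed measure on $[\eta,1]$ that represents $p\mapsto p(0)$ for $\deg p\le K$. The Chebyshev bound at $(1+\eta)/(1-\eta)$ allows us to take
$$\|\omega\|\le\{(K+1)/(K-1)\}^K\le9.$$
With probability $1/2$, set $(q,\varsigma)=(1,0)$. Otherwise draw $q$ from $|\omega|/\|\omega\|$, and let $\varsigma$ be the sign of $\omega$ at $q$. Then
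$$\mathrm E\{\varsigma p(q)\}=p(0)/(2\|\omega\|),\qquad \deg p\le K.\tag{S4}$$

Let $k$ be the least $d$th power with $k\ge4n$. Set
$$x=2q+\eta,\qquad \pi_0=q/x,\qquad \pi_1=\pi_0+\rho/4,$$
with $y=-\varsigma$ under $\Pi_0$ and $y=\varsigma$ under $\Pi_1$. Here $\pi_0\in[1/3,1/2]$ and $\mathrm Ex\ge1$. With probability tending to one, $S\ge k/2$, and the law is then in $\mathcal M^b(\rho)$.

The Poisson means are affine in $(q,qy)$. In a monomial of degree at most $K$, even powers of $y$ are the same under both priors. Each odd power of $y$ multiplies a polynomial in $q$ of degree at most $K$ that vanishes at zero, so its contribution has mean zero by (S4). Lemma S2 therefore applies.

Since $x\pi_1=q+\rho(2q+\eta)/4$, equation (S4) gives $\mathrm E(x\pi_1\varsigma)=\rho\eta/(8\|\omega\|)$. Also $n^{1/2}\rho\eta\to\infty$. By (S1) and (S2), Lemma S1 applies with $g_n\asymp h\rho\eta\asymp\ell^{-2}\rho n^{-\gamma}$.

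**Completion.** Steps 1, 2 and 4 prove Theorem 1(a). Steps 1, 3 and 5 prove (b). Steps 1 and 5 prove (c).

For Theorem 2(a), use Step 2 or Step 3 with $\vartheta=0$. If $\gamma\le\gamma^*$, some no-effect law generated by $\Pi_0$ has $n^{1/2}\mathrm E|I_n|\ge c$, where $c$ does not depend on $v$. All these laws have $|Z|\le2v$, and hence $\sigma\le Cv$. A small fixed $v$ rules out efficiency.

For Theorem 2(b), take $\vartheta=h/16$ in the same steps. Under $\Pi_0$ the response probabilities are $1/2$ and $\tau=\tau_n:=h/32$. Under $\Pi_1$, $\tau<0$ with probability tending to one. The total variation bound limits the average power under $\Pi_0$ to $\alpha+\delta+o(1)$. ∎

### A.4 Proof of Theorem 3

Use the construction of Step 5 with $\pi_1=\pi_0$. Take $y=0$ under $\Pi_0$ and $y=\varsigma$ under $\Pi_1$. With probability tending to one, the laws belong to the stated model. Under $\Pi_0$ they are no-effect laws. Under $\Pi_1$, (S2) and (S4) give
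$$\tau^{\rm MAR}=-hS^{-1}\sum_jx_jy_j=-\frac{h\eta}{2\|\omega\|\,\mathrm Ex}\{1+o_{\mathbb P}(1)\}.$$

Let $p_q$ be the count law given $q$ when $y=0$. Let $N_+$ and $N_-$ count the two types of control completers. Then
$$Q_1(\mathbf c)=\mathrm E\big\{p_q(\mathbf c)(1+h\varsigma/v)^{N_+}(1-h\varsigma/v)^{N_-}\big\}.$$
Expanding in $h$ gives $Q_1-Q_0=a+b$, where
$$a(\mathbf c)=(h/v)(N_+-N_-)\mathrm E\{\varsigma p_q(\mathbf c)\},\qquad |b(\mathbf c)|\le(h/v)^22^NQ_0(\mathbf c).$$

If $N_+\ne N_-$, then $p_q(\mathbf c)$ is $\exp(-x)$ times a polynomial of degree $N$ in $q$ that vanishes at zero. Expand the exponential and use (S4), as in Lemma S2. This gives $\sum_{\mathbf c}|a|\le\sum_{j>K}j6^j/j!$, which is negligible.

Separating the cases $|a|\ge|b|$ and $|a|<|b|$, we bound the squared Hellinger distance by
$$\sum_{\mathbf c}\frac{(Q_1-Q_0)^2}{Q_1+Q_0}\le2\sum_{\mathbf c}|a|+4\sum_{\mathbf c}\frac{b^2}{Q_0}\le Ch^4.$$
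The last step uses $\mathrm E(4^N)=\mathrm E\exp(3x)\le\exp(9)$. Since $kh^4\asymp n^{1-4\gamma}\to0$, the total variation distance between the products tends to zero. Lemma S1, applied to $\tau^{\rm MAR}$ with $g_n\asymp h\eta$, completes the proof. ∎

## Web Appendix B. Proof of the upper bounds

All probability statements below are uniform over the model. Put $\|f\|_s^2=\mathrm E\{R_sf(H_s)^2\}$. Assumption 4 and the Cauchy–Schwarz inequality give
$$\|f\|_s^2\le\varepsilon^{-1}\mathrm E(J_sf^2),\qquad |\nu_s(f)|\le\|\kappa_s\|_s\|f\|_s,\qquad \Delta\le C.\tag{S5}$$

### B.1 Approximation and the sequential regressions

**Lemma S3.** *There are vectors $b_{s,l}$ such that, for every $j\ge0$,*
$$\|b_{s,l}\|\le Ck_{s,l}^{1/2-\gamma},\qquad \Big\|\mu_s-\sum_{l\le j}b_{s,l}^{\mathsf T}\psi_{s,l}\Big\|_\infty\le Ck_{s,j}^{-\gamma}.$$
*Consequently, for every real $k\in[n,n^2]$,*
$$\mu_s=\phi_s^{\mathsf T}\theta_{s,k}+r_{s,k},\qquad \|\theta_{s,k}\|\le C\ell^{1/2}k^{1/2-\gamma},\qquad \|r_{s,k}\|_\infty\le Ck^{-\gamma}.\tag{S6}$$

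*Proof.* The piecewise Taylor approximation at level $l$ has uniform error at most $Ck_{s,l}^{-\gamma}$. Take the approximation at level $-1$ to be zero. On each cube of level $l$, the difference between the approximations at levels $l$ and $l-1$ is a polynomial bounded by $Ck_{s,l}^{-\gamma}$. By equivalence of norms in a fixed finite dimension, its coefficients in the rescaled basis satisfy the same bound. Summing their squares over the $k_{s,l}$ cubes bounds $\|b_{s,l}\|$.

For (S6), stop at the first level $j$ with $k_{s,j}\ge k$, and let
$$\theta_{s,k}=(L_s+1)^{1/2}(b_{s,0},\dots,b_{s,j},0,\dots,0).$$
The squared bounds on its blocks form an increasing geometric series, because $\gamma<1/2$. ∎

Fix a training half, and let $\Gamma_s=\mathrm E(J_s\phi_s\phi_s^{\mathsf T})+\lambda I$. Let $\mathcal E_s$ be the event
$$\tfrac12\Gamma_s\preceq G_s\preceq\tfrac32\Gamma_s,\qquad \mathrm P'\{(1-A)R_s\phi_s\phi_s^{\mathsf T}\}\preceq\tfrac3{2\varepsilon}\Gamma_s,$$
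and let $\mathcal E=\bigcap_{s<t}\mathcal E_s$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Take $m$ independent positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $b$. Their average lies between $I/2$ and $3I/2$, except with probability at most $2p\exp\{-m/(10b)\}$.

Apply this to $J_s\phi_s\phi_s^{\mathsf T}+\lambda I$ and to $(1-A)R_s\phi_s\phi_s^{\mathsf T}+\lambda I$, each standardized by its mean. Here $b=1+1/\lambda$ and $p\le Cn^2$. Together with (S5), this gives
$$\mathrm P(\mathcal E^c)\le Cn^2\exp(-c\ell^2).\tag{S7}$$

Define
$$\mathrm{Rem}=\sum_{s<t}\nu_s(\hat\mu_s-\mu_s),\qquad D^2=\sum_{s<t}\|G_s^{-1/2}\nu_s(\phi_s)\|^2,\qquad a_k=\ell^{3/2}n^{-1/2}k^{1/2-\gamma}.$$

**Lemma S4.** *(a) On $\mathcal E$, $D\le C\Delta$.*

*(b) $\mathrm E(1_{\mathcal E}\|\hat\mu_s-\mu_s\|_s^2)\le C\ell^{-2}$ for $s<t$.*

*(c) With probability tending to one, simultaneously for all $k\in[n,n^2]$,*
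$$|\mathrm{Rem}|\le Ca_kD+\sum_{s<t}|\nu_s(r_{s,k})|.$$

*Proof.* Define the nonrandom quantity $D_*$ like $D$, with $\Gamma_s$ in place of $G_s$. On $\mathcal E$ we have $2D_*^2/3\le D^2\le2D_*^2$. For a unit vector $u$, the function $f=u^{\mathsf T}\Gamma_s^{-1/2}\phi_s$ satisfies $\mathrm E(J_sf^2)\le1$. Hence (S5) gives $D_*^2\le\Delta^2/\varepsilon$, which proves (a).

*The error recursion.* Let $\xi_s=\mu_{s+1}(H_{s+1})-\mu_s(H_s)$ and $r_{t,k}=0$. Put $x_s=G_s^{1/2}(\hat\theta_s-\theta_{s,k})$. Substituting (S6) in the ridge equations yields
$$x_s=K_sx_{s+1}+p_{s,k}+q_s,\tag{S8}$$
where the first term is absent for $s=t-1$, and
$$\begin{aligned}
K_s&=G_s^{-1/2}\mathrm P'(J_s\phi_s\phi_{s+1}^{\mathsf T})G_{s+1}^{-1/2},\\
p_{s,k}&=G_s^{-1/2}\big[\mathrm P'\{J_s\phi_s(r_{s,k}-r_{s+1,k})\}-\lambda\theta_{s,k}\big],\\
q_s&=G_s^{-1/2}\mathrm P'(J_s\phi_s\xi_s).
\end{aligned}$$

For any variable $f$, the Cauchy–Schwarz inequality gives
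$$\|G_s^{-1/2}\mathrm P'(J_s\phi_sf)\|^2\le\mathrm P'(J_sf^2).$$
On $\mathcal E_{s+1}$ we have $\mathrm P'(J_s\phi_{s+1}\phi_{s+1}^{\mathsf T})\preceq3G_{s+1}/\varepsilon$. Therefore $\|K_s\|^2\le3/\varepsilon$ on that event. The same inequality and (S6) give
$$\|p_{s,k}\|\le Ck^{-\gamma}+\lambda^{1/2}\|\theta_{s,k}\|\le Ca_k.$$

Iterating (S8), we obtain
$$\hat\mu_s-\mu_s=\phi_s^{\mathsf T}(V_{s,k}+N_s)-r_{s,k},\qquad N_s=G_s^{-1/2}\sum_{j=s}^{t-1}K_s\cdots K_{j-1}q_j.\tag{S9}$$
Empty products are the identity. The vector $V_{s,k}$ is defined like $N_s$, with $p_{j,k}$ in place of $q_j$. On $\mathcal E$, $\|G_s^{1/2}V_{s,k}\|\le Ca_k$ for all $k$. The vector $N_s$ does not depend on $k$.

*The noise.* Let $\mathcal F_j$ be generated by the training participants' treatments, observed histories through visit $j$, and response indicators through visit $j+1$. The matrices $G_s,\dots,G_j$ and $K_s,\dots,K_{j-1}$ are $\mathcal F_j$-measurable, as are the events $\mathcal E_s,\dots,\mathcal E_j$.

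Given $\mathcal F_j$, the residuals $\xi_j$ of participants with $J_j=1$ are independent, centered and bounded by one. Thus $q_j$ has conditional mean zero and conditional covariance at most $2I/n$. For the $j$th summand of $N_s$, bound $1_{\mathcal E}$ by the indicator of $\mathcal E_s\cap\dots\cap\mathcal E_j$ and condition on $\mathcal F_j$. Summing the finitely many terms gives, for every fixed vector $u$,
$$\mathrm E\{1_{\mathcal E}(u^{\mathsf T}N_s)^2\}\le Cn^{-1}u^{\mathsf T}\Gamma_s^{-1}u.\tag{S10}$$

For (b), take $k=n$ in (S9). Apply (S10) with $u=\phi_s(H)$ and integrate over a new history $H$. With (S5), this gives the bound
$$C\{a_n^2+(n\lambda)^{-1}+n^{-2\gamma}\}\le C\ell^{-2}.$$

For (c), apply (S10) with $u=\nu_s(\phi_s)$. By Chebyshev's inequality,
$$\Big|\sum_s\nu_s(\phi_s)^{\mathsf T}N_s\Big|\le a_nD_*$$
on $\mathcal E$, except with probability at most $C/(na_n^2)\to0$. On $\mathcal E$ we also have $|\sum_s\nu_s(\phi_s)^{\mathsf T}V_{s,k}|\le Ca_kD$ for all $k$. Since $a_k\ge a_n$, (S9) proves (c). ∎

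### B.2 Proof of Theorem 4

Condition on the training half. By (1), $w(\hat Z-Z)$ has mean $\mathrm{Rem}$. Its second moment is at most $C\sum_s\|\hat\mu_s-\mu_s\|_s^2$. Lemma S4(b) and (S7) therefore give
$$\hat\tau-\tau=\mathrm P_n(wZ-\tau)+\overline{\mathrm{Rem}}+O_{\mathbb P}(n^{-1/2}\ell^{-1}),\tag{S11}$$
where the bar averages the two splits. Take $k=n$ in Lemma S4(c). Then use Lemma S4(a) and $|\nu_s(r_{s,n})|\le C\Delta n^{-\gamma}$. This gives $\mathrm{Rem}=O_{\mathbb P}(\ell^{3/2}\Delta n^{-\gamma})$. ∎

### B.3 Proof of Theorem 5

**Lemma S5.** *Let $W_1,\dots,W_m$ be independent copies of a vector $W$ with $\Sigma=\mathrm E(WW^{\mathsf T})$. Put*
$$\eta=\|\Sigma\|/(m\zeta)+\mathrm{tr}(\Sigma^2)/(m\zeta)^2.$$
*Then $\mathrm P\{\|\mathrm EW\|^2>\mathrm{UB}(W;\zeta)\}\le C\eta$. If $\eta\le1$, then $\mathrm E\,\mathrm{UB}(W;\zeta)\le C(\|\mathrm EW\|^2+\zeta)$.*

*Proof.* The U-statistic in the definition of $\mathrm{UB}$ has mean $b=\|\mathrm EW\|^2$. By Hoeffding's variance formula, its variance is at most
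$$\frac{4\|\Sigma\|b}m+\frac{2\,\mathrm{tr}(\Sigma^2)}{m(m-1)}\le C\eta(b+\zeta)^2.$$
If $b>\mathrm{UB}$, the statistic falls below its mean by more than $(b+\zeta)/2$. Chebyshev's inequality proves the first claim. The expected positive part of the statistic is at most $b$ plus its standard deviation, which proves the second. ∎

**The bias bound over $\mathcal M$.** Condition on a training half in $\mathcal E$. The vector $W$ of Section 3.3 has $\|\mathrm EW\|=D$. Its second-moment matrix is block diagonal in $s$, and (S5) gives $\|\Sigma\|\le C$. Since $\|W\|^2\le C/\lambda$, we have $\mathrm{tr}(\Sigma^2)\le C/\lambda$.

With $\zeta=n^{-1/2}$, Lemma S5 has $\eta\le C(n^{-1/2}+\ell^{-2})$. As $D\le C\Delta\le C$, we obtain
$$\mathrm P(D\le C\bar D)\to1,\qquad \mathrm E(1_{\mathcal E}\bar D^2)\le C(\Delta^2+n^{-1/2}).\tag{S12}$$

Lemma S4(c) holds for all $k$ at once, so we may choose the random value $k=n/\bar D^2\in[n,n^{3/2}]$. With probability tending to one,
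$$|\mathrm{Rem}|\le C\ell^{3/2}(\bar D^2/n)^\gamma\le B.$$
Jensen's inequality and (S12) give $\mathrm E(1_{\mathcal E}B)\le C\ell^2r_n(\Delta)$.

**The bias bound over $\mathcal M^b$.** Let $F=\|\mathrm EW^b\|$. Expand $r_{s,n}$ through level $L_s$ by Lemma S3, and apply the Cauchy–Schwarz inequality over the levels. This gives
$$\sum_s|\nu_s(r_{s,n})|\le C\ell^{1/2}F+Cn^{-2\gamma}.\tag{S13}$$

The matrix $\Sigma_{s,l}=\mathrm E(R_s\psi_{s,l}\psi_{s,l}^{\mathsf T})$ has $k_{s,l}$ diagonal blocks, each of trace at most $\Lambda/k_{s,l}$. Hence $\|\Sigma_{s,l}\|$ and $\mathrm{tr}(\Sigma_{s,l}^2)$ are at most $C/k_{s,l}$. By (S5), $\|\nu_s(\psi_{s,l})\|^2\le C\Delta^2/k_{s,l}$. Summing over the levels with $k_{s,l}>n$ gives $F\le C\Delta n^{-\gamma}$.

There are $O(\ell)$ levels. The second-moment matrix $\Sigma$ of $W^b$ is therefore at most $C\ell$ times the block diagonal matrix with blocks $k_{s,l}^{1-2\gamma}\Sigma_{s,l}$. Consequently,
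$$\|\Sigma\|\le C\ell n^{-2\gamma},\qquad \mathrm{tr}(\Sigma^2)\le C\ell^2\sum_{s,l}k_{s,l}^{1-4\gamma}\le C\ell^3(n^{1-4\gamma}+n^{2-8\gamma}).$$

Lemma S5 now applies with $\eta\le C/\ell$, so $F\le\bar F$ with probability tending to one. Also $\bar F\ge\ell n^{-2\gamma}$. Combining (S12), (S13) and Lemma S4(c) at $k=n$, we get $|\mathrm{Rem}|\le B^b$ with probability tending to one. Lemma S5 further gives
$$\mathrm E(1_{\mathcal E}B^b)\le C\ell^2(\Delta n^{-\gamma}+n^{-\gamma-1/4}+n^{-2\gamma})\le C\ell^2r_n^b(\Delta)+C(n\ell)^{-1/2}.$$
For the last step, $n^{-\gamma-1/4}\le n^{-2\gamma}$ if $\gamma\le1/4$. If $\gamma>1/4$, this term is polynomially smaller than $n^{-1/2}$.

**The variance estimator.** Let $\mathcal E^*$ be the intersection of the events $\mathcal E$ for the two splits. Let $\sigma_n$ be the empirical standard deviation of the bounded variable $wZ$. Then
$$|\hat\sigma-\sigma_n|^2\le\mathrm P_n\{w^2(\hat Z-Z)^2\},\qquad \mathrm E|\sigma_n-\sigma|\le(\mathrm E|\sigma_n^2-\sigma^2|)^{1/2}\le Cn^{-1/4}.$$
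Lemma S4(b) yields
$$\mathrm E(1_{\mathcal E^*}|\hat\sigma-\sigma|)\le C/\ell.\tag{S14}$$

**Coverage.** Uniformly over the model,
$$\mathrm P\big\{n^{1/2}|\mathrm P_n(wZ)-\tau|\le z\sigma+\tfrac12\ell^{-1/2}\big\}\ge1-\alpha-o(1).$$
For $\sigma\ge1/\ell$, this follows from the Berry–Esseen theorem, whose error is at most $C/(\sigma n^{1/2})$. For $\sigma<1/\ell$, it follows from Chebyshev's inequality.

The other half of the slack $\ell^{-1/2}$ absorbs the errors of order $1/\ell$ in (S11) and (S14). The bias bounds cover $\overline{\mathrm{Rem}}$. Since $\tau\in[-1,1]$, both intervals are honest.

**Length.** On $\mathcal E^*$, use (S14) and the bounds on $\mathrm E(1_{\mathcal E}B)$ and $\mathrm E(1_{\mathcal E}B^b)$. Off $\mathcal E^*$ the length is at most two, and (S7) makes that contribution negligible. ∎

### B.4 The EIF at no effect, and proof of the corollaries

Consider the EIF in Theorem 6 of LYZL at a no-effect law. Their propensity ratios equal one, and the response probabilities agree between the groups. The bracket multiplying their $s$th control residual then telescopes to minus the cumulative response probability. The control term becomes
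$$-\frac{1-A}{1-e}\sum_{s=1}^tR_s\{\mu_s(H_s)-\mu_{s-1}(H_{s-1})\}=-\frac{1-A}{1-e}Z.$$
Their baseline augmentation function is $\mathrm E\{\mu_T(H_T)\mid X,A=1\}=\mu_0(X)$. The remaining terms therefore sum to $AZ/e$, and the EIF is $wZ$.

Necessity in Corollary 1 is Theorem 2(a). For sufficiency when $\gamma<1/2$, put $\Delta=0$ in Theorem 5. We have $\ell^2n^{-3\gamma/2}=o(n^{-1/2})$ for $\gamma>1/3$, and $\ell^2n^{-2\gamma}=o(n^{-1/2})$ for $\gamma>1/4$. If $\gamma\ge1/2$, the model is contained in the one with $\gamma=2/5$ and a larger $M$.

For Corollary 2, $(n^{-2a}/n)^\gamma$ is polynomially smaller than $n^{-1/2}$ when $a>a^*$, and polynomially larger when $a<a^*$. In the first case $\bar B=o_{\mathbb P}(n^{-1/2})$. Since $|\overline{\mathrm{Rem}}|\le\bar B$ with probability tending to one, (S11) and (S14) prove (a). In the second case Theorem 1 proves (b). The argument for $\mathcal M^b$ is the same, with $n^{-a-\gamma}$ in place of $(n^{-2a}/n)^\gamma$. ∎
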